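# A Central Limit Theorem for the Structural Causal Marginal Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A structural causal model (SCM) can be falsified by datasets that record its outcome together with other causes. We determine what happens when there are many such datasets, each on an independent cause with a small effect. Nothing is assumed about the form of the mechanism. If no additional cause moves the outcome distribution by more than $\tau$, the SCMs compatible with the data always include one within $O(\tau\log^3(1/\tau))$ of a multinomial probit model. The constant depends only on the number of outcomes, and the rate is optimal up to the logarithm. Conversely, every probit model can be singled out by such data. Weak causes thus identify exactly the probit models and their limits. If causes may also be strong but rare, infinitely divisible noise takes the place of Gaussian noise, and the Gumbel-max SCM separates the two classes. We also find the limit of the whole identified set, which depends on the weak causes through a single covariance matrix.

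## 1 Introduction

Suppose that a clinic offers several therapies $X$ for a disease whose outcome $Z$ is remission, stabilisation or progression. A trial reveals how often each therapy leads to each outcome. A patient whose disease progressed wants to know whether another therapy would have helped him. The trial cannot tell, since many SCMs reproduce it and they disagree about his case.

Gresele et al. (2022) showed that a separate study of a second cause $Y$ can rule out some of these SCMs, even though it never records $X$. For Boolean variables, they proved that the SCM with the least counterfactual influence always survives. They proposed that an SCM gains support by surviving repeated merges with new marginals, and asked how classes of SCMs beyond the Boolean case compare in falsifiability. They also pointed out an obstacle: the number of joint response functions grows doubly exponentially with the number of marginals.

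In practice, a second cause that explains much of the outcome is seldom available. More often there are thousands of genetic or environmental factors, each reported separately and each explaining very little. *Can such evidence add up to a counterfactual model, and if so, to which one?*

> **Causal Marginal Problem With Weak Causes:** *Given $\mathbb P_{XZ}$ and arbitrarily many marginals $\mathbb P_{Y_jZ}$ on independent causes with small effects, which SCMs over $X\to Z$ can be falsified, and which can be identified?*

We show that the answer is universal. Whatever the true mechanism is, the only SCMs that such evidence can single out are those in which $Z$ maximises a treatment-dependent score plus Gaussian noise, and their limits. The additive form comes from the data being marginal, and the Gaussian law from the causes being weak.

**Structure and contributions.** After fixing the setting (§2), we prove that weak causes always leave a nearly probit SCM standing, with a nearly optimal rate (§3.1). We then characterise the SCMs that weak causes and rare causes can identify (§3.2), determine the limiting set of all solutions (§3.3), and compute it in an example (§3.4). We close with limitations (§4), earlier work (§5) and a discussion (§6). Proofs are in the appendices.

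## 2 Categorical Structural Causal Models With Many Causes

Let $X$ take finitely many values, with a fixed positive distribution, and let $Z\in\{1,\dots,k\}$ with $k\ge2$. In response function form (Balke & Pearl, 1994), an SCM over $X\to Z$ is the law $\mu$ of a random function $F$, independent of $X$, with $Z:=F(X)$. We compare SCMs by
$$d(\mu,\nu)=\min\ \mathbb P\big(F(X)\ne F'(X)\big),$$
where the minimum is over couplings of $F\sim\mu$ and $F'\sim\nu$ that are independent of $X$. This is a metric. It lies between $\min_x\mathbb P(x)\,\mathrm{TV}(\mu,\nu)$ and the total variation distance $\mathrm{TV}(\mu,\nu)$.

Let $Y=(Y_1,\dots,Y_m)$ be additional causes of $Z$. Each takes finitely many values, all with positive probability.

**Assumption 1 (Causal sufficiency).** A joint SCM has the form $Z:=h(X,Y,U)$, where $X,Y_1,\dots,Y_m,U$ are mutually independent and $h$ is arbitrary.

Its marginal SCM over $X\to Z$ is the law of $F=h(\cdot,Y,U)$. Every law of $(Y,F)$ with independent $Y_j$ arises in this way, so we specify joint SCMs by such laws.

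The *data* are $\mathcal D=(\mathbb P_{XZ},\mathbb P_{Y_1Z},\dots,\mathbb P_{Y_mZ})$, with a common marginal $\mathbb P_Z$. A *solution* is a joint SCM that reproduces $\mathcal D$. The *identified set* $\mathcal S(\mathcal D)$ consists of the marginal SCMs of all solutions. SCMs outside it are falsified.

### 2.1 Random Utility Models

A *random utility model* is an SCM of the form
$$F(x)=\arg\max_z\ \{u(x,z)+\varepsilon_z\},\tag{1}$$
where $u$ is deterministic, $\varepsilon\in\mathbb R^k$ is random, and the maximiser is almost surely unique.

It is a *probit model* if $\varepsilon$ is Gaussian, with arbitrary covariance. For positive $\mathbb P_{Z|X}$, the *Gumbel-max SCM* (Oberst & Sontag, 2019) takes $u(x,z)=\log\mathbb P(z|x)$ and independent standard Gumbel noise. Gaussian and Gumbel laws are both *infinitely divisible*: for every $n$, each is the law of a sum of $n$ i.i.d. terms.

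**Definition 1.** $\mathcal G$ is the closure of the set of probit models. $\mathcal I$ is the closure of the set of models (1) with infinitely divisible $\varepsilon$.

Thus $\mathcal G\subseteq\mathcal I$. For $k=2$, both consist of the monotone SCMs, in which $Z$ compares a function of $X$ with a random threshold. The shape of the noise starts to matter at $k=3$.

## 3 The Causal Marginal Problem With Weak Causes

Write $\tau_j(y,y')=\mathrm{TV}(\mathbb P_{Z|Y_j=y},\mathbb P_{Z|Y_j=y'})$, and let $Y'$ be an independent copy of $Y$. We measure the strength of the additional causes by
$$\tau(\mathcal D)=\max_j\max_{y,y'}\tau_j(y,y'),\qquad \bar\tau(\mathcal D)=\max_j\mathbb E\,\tau_j(Y_j,Y_j').$$
Both can be read off the data. We call the causes *weak* when $\tau$ is small and *weak on average* when $\bar\tau$ is small. The second notion also admits rare conditions with large effects.

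### 3.1 Weak Causes Cannot Falsify the Probit Family

**Theorem 1.** *There is a constant $C_k$, depending only on $k$, such that (a) and (b) hold whenever $\mathcal S(\mathcal D)\neq\varnothing$ and $0<\tau\le 1/2$.*

*(a) If $\tau(\mathcal D)\le\tau$, some $\nu\in\mathcal S(\mathcal D)$ satisfies $d(\nu,\mathcal G)\le C_k\,\tau\log^3(1/\tau)$.*

*(b) If $\bar\tau(\mathcal D)\le\tau$, some $\nu\in\mathcal S(\mathcal D)$ satisfies $d(\nu,\mathcal I)\le C_k\,\tau^{1/6}\log(1/\tau)$.*

*(c) The rate in (a) is optimal up to the logarithm. For $k=6$ and three treatments, there are $c>0$ and data with arbitrarily small $\tau(\mathcal D)>0$ such that $\mathcal S(\mathcal D)=\{\nu\}$ and $d(\nu,\mathcal G)\ge c\,\tau(\mathcal D)$.*

The bounds do not depend on the number of treatments, the number of datasets, or the ranges and distributions of the $Y_j$.

The proof (Appxs. A and B) first finds a solution that is a limit of models in which $Z$ maximises a sum of scores, one for each cause. The classical central limit theorem does not apply to this sum, because a small effect does not imply a small score. One cause may dominate the comparison between two outcomes that are seldom the top two, and different comparisons may take place on unrelated scales.

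We therefore give each pair of outcomes its own scale and freeze the few contributions that exceed it. A counting argument on the Boolean cube then shows that a near tie at that scale is hardly more likely than a single cause being decisive. The latter probability is bounded by the observed effects.

### 3.2 Determining the Identifiable Models

**Definition 2.** An SCM $\mu$ is *identifiable through weak causes* if there are data $\mathcal D_N$ with $\tau(\mathcal D_N)\to0$ and $\mathcal S(\mathcal D_N)\ne\varnothing$ such that
$$\max_{\nu\in\mathcal S(\mathcal D_N)}d(\nu,\mu)\to0 .$$
Identifiability through causes that are weak on average is defined with $\bar\tau$ in place of $\tau$.

**Theorem 2.**

*(a) An SCM is identifiable through weak causes if and only if it belongs to $\mathcal G$.*

*(b) An SCM is identifiable through causes that are weak on average if and only if it belongs to $\mathcal I$.*

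*Boolean causes suffice in both cases. In (a), the data can be chosen so that $\mu\in\mathcal S(\mathcal D_N)$ for all $N$. The same holds in (b) if $\mu$ has infinitely divisible noise of finite variance, as the Gumbel-max SCM does.*

The proof is in Appx. C. Together, the two theorems determine which hypotheses weak causes can refute.

**Corollary 1.** *Let $\mathcal C$ be a non-empty closed class of SCMs. The distance between $\mathcal C$ and $\mathcal S(\mathcal D_N)$ tends to zero for every sequence of solvable data with $\tau(\mathcal D_N)\to0$ if and only if $\mathcal C\supseteq\mathcal G$. The same holds with $\bar\tau$ and $\mathcal I$.*

Sufficiency is Thm. 1. For necessity, apply Thm. 2 to a member of $\mathcal G$ (or $\mathcal I$) outside $\mathcal C$.

Weak, rare and unrestricted causes differ strictly in what they can identify (proof in Appx. D).

**Proposition 1.** *Let $k=3$. For suitable finite sets of treatments:*

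*(a) some Gumbel-max SCM lies in $\mathcal I\setminus\mathcal G$;*

*(b) some SCM outside $\mathcal I$ is the only element of $\mathcal S(\mathcal D)$ for data on one additional cause.*

### 3.3 The Limiting Space of Solutions

We now describe everything that survives. View distributions of $Z$ as vectors in $\mathbb R^k$, and define
$$c_j(y)=\mathbb P_{Z|Y_j=y}-\mathbb P_Z,\qquad H(\mathcal D)=\sum_{j}\mathbb E\big[c_j(Y_j)c_j(Y_j)^\top\big].$$
This $k\times k$ matrix is the total covariance that the causes explain one at a time.

Let $r_f\in\mathbb R^k$ be the distribution of $f(X)$. For fixed $\mathbb P_{XZ}$, let $\mathcal S_\infty(H)$ be the set of SCMs $\mu$ that reproduce $\mathbb P_{XZ}$ and for which $F\sim\mu$ can be coupled with $\Gamma\sim\mathcal N(0,H)$ so that
$$\mathbb E\big[r_F\,\Gamma^\top\big]=H.\tag{2}$$

**Theorem 3.** *Let $\mathcal D_N$ share the same $\mathbb P_{XZ}$, with $\tau(\mathcal D_N)\to0$ and $H(\mathcal D_N)\to H$. Every subsequential limit of SCMs $\mu_N\in\mathcal S(\mathcal D_N)$ lies in $\mathcal S_\infty(H)$.*

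*Suppose in addition that $\mathbb P_{XZ}$ is positive and that $\mathcal S_\infty(t^2H)\ne\varnothing$ for some $t>1$. Then $\mathcal S(\mathcal D_N)$ is non-empty for large $N$ and converges to $\mathcal S_\infty(H)$ in Hausdorff distance.*

The proof is in Appx. E. In the limit, the doubly exponential linear program is replaced by a problem whose size does not depend on $m$.

### 3.4 Worked-Out Example

Take the trial from the example of Gresele et al. (2022), in which $X$ and $Z$ are independent fair bits. The compatible SCMs put weight $\lambda_A\in[0,\frac12]$ on each constant function, and weight $\frac12-\lambda_A$ on each of the identity and the negation.

Let $\rho$ be the limit of $4\sum_j\mathrm{Var}\,\mathbb P(Z=1|Y_j)$, the share of the variance of $Z$ that the weak causes explain. Condition (2) asks for a standard normal variable whose covariance with $r_F(1)$ is $\sqrt\rho/2$.

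Here $r_F(1)$ takes the values $0,\frac12,1$ with probabilities $\lambda_A,\,1-2\lambda_A,\,\lambda_A$. The largest covariance comes from the increasing coupling and equals $\varphi(\Phi^{-1}(\lambda_A))$, where $\varphi$ and $\Phi$ are the normal density and distribution function. For $0<\rho<2/\pi$, the identified interval therefore converges to
$$\Phi\Big(-\sqrt{\log\tfrac{2}{\pi\rho}}\Big)\le\lambda_A\le\tfrac12 .$$

If weak causes explain half the variance, the probability that $X$ matters for an individual is at most about $0.38$. The trial alone allows it to be $1$. As $\rho$ approaches $2/\pi$, the interval collapses to the probit model, in which $X$ matters for no one.

## 4 Limitations and Extensions

**A few strong causes.** If some causes are strong, treat them as part of $X$ in Appx. B. The argument does not depend on the form of $u$, so Thm. 1(a) holds with $\tau$ computed from the remaining causes. The approximating noise is then a Gaussian plus one independent term for each strong cause.

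**Dependent causes.** A single $Y_j$ may be a block of dependent variables recorded in one study. Dependence between studies and hidden confounding are not covered.

**Rare causes.** We do not claim that the exponent $1/6$ is optimal. For a general $\mu\in\mathcal I$, we show that identified sets can shrink to $\mu$, but not that they can contain $\mu$ at every stage.

**Finite samples.** All statements concern population distributions. Thm. 3 suggests estimating $H$ in place of the individual marginals, which we leave open.

## 5 Related Work

The problem and the Boolean non-falsifiability result are due to Gresele et al. (2022). Sani et al. (2023) derive bounds on probabilities of causation for two marginals, as well as information-theoretic necessary conditions that extend to many. Russo & Somers (2026) show that single-cause marginals generically fail to identify joint interventions. Braun et al. (2026) test counterfactual maps using covariates recorded together with the treatment. We know of no earlier characterisation of what many weak marginals can identify.

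Two preliminary lemmas use known ideas. Lemma 1 is the convex duality behind maximum entropy merging (Garrido Mejia et al., 2022), with Gaussian in place of Gumbel smoothing. Lemma 3 is the uniqueness argument of Chow (1961) and Fishburn et al. (1990). He et al. (2021) connect such uniqueness to independent signals about a common state.

For a single Boolean function, the threshold $2/\pi$ and the role of halfspaces near it are known (Khot et al., 2007; Matulef et al., 2010). Those results concern one binary decision. Thm. 1 concerns the joint law of a multi-valued outcome across all treatments, which is where the shape of the noise becomes visible.

Separating large from small summands goes back to Kolmogorov (1956), and Gopalan et al. (2010) use it for several halfspaces at once. Our bound on near ties builds on the chain argument of Erdős (1945) and is close in spirit to the edge-counting bounds of O'Donnell et al. (2019). The couplings are those of Zaitsev (1987, 1989).

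Probit models have long been used in psychology and genetics (Thurstone, 1927; Dempster & Lerner, 1950). They are usually justified by assuming a latent score that is a sum of small terms. Our results assume no latent score.

## 6 Discussion

**Choosing a counterfactual model.** When an SCM must be chosen for a categorical outcome, Gumbel-max is a common default. Our results give the probit family a distinguished status, as the smallest closed family that weak causes cannot refute. The Gumbel-max SCM of Prop. 1 can also be established by evidence, but only if that evidence includes causes with non-vanishing effects, which may be rare.

**Survival and corroboration.** Thm. 1 does not say that the true SCM is nearly probit. It says that some nearly probit SCM survives whatever the truth is. Surviving many weak merges is therefore no evidence for the family as a whole. Support for a particular SCM comes from the shrinking of the identified set, which Thm. 3 quantifies.

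**Concluding remarks.** Many individually negligible datasets can together determine all counterfactuals of a treatment that none of them records. The models they can determine correspond to the classical limit laws for sums: Gaussian for weak causes, and infinitely divisible once rare causes are admitted.

## A Additive Joint Models

Throughout, $\Xi$ is a standard Gaussian vector in $\mathbb R^k$. For real-valued functions $\theta=(u,v_1,\dots,v_m)$, put
$$s(x,y,z)=u(x,z)+\sum_jv_j(y_j,z).$$
Let $\mathcal M_\theta$ be the joint SCM
$$Z:=\arg\max_z\{s(X,Y,z)+\Xi_z\},$$
with the given laws of $X$ and the $Y_j$, and with $\Xi$ independent of them. We call $s(X,Y,z)+\Xi_z$ the *score* of $z$. Almost surely, no two scores tie at any $(x,y)$.

**Lemma 1.** *If $\mathcal D$ has a solution, then some solution is a limit of models $\mathcal M_\theta$, as laws of $(Y,F)$.*

*Proof.* Define
$$\Psi(\theta)=\mathbb E\max_z\{s(X,Y,z)+\Xi_z\}-\mathbb E_{\mathcal D}\,u(X,Z)-\sum_j\mathbb E_{\mathcal D}\,v_j(Y_j,Z).$$
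Under any solution, the subtracted terms sum to $\mathbb E\,s(X,Y,Z)\le\mathbb E\max_zs(X,Y,z)$. Hence $\Psi\ge0$ by Jensen's inequality.

The function $\Psi$ is differentiable. Its gradient is the difference between the marginal tables of $\mathcal M_\theta$ and those of $\mathcal D$. A minimiser $\theta_t$ of $\Psi(\theta)+|\theta|^2/t$ satisfies $|\theta_t|^2\le t\,\Psi(0)$, so
$$|\nabla\Psi(\theta_t)|=2|\theta_t|/t\to0\qquad(t\to\infty).$$
Any limit point of the corresponding laws of $(Y,F)$ is a solution. ∎

**Lemma 2.** *In $\mathcal M_\theta$, let $Z_y$ be the outcome when $Y_j$ is set to $y$ and everything else is kept. Then $\mathbb P(Z_y\ne Z_{y'})\le(k-1)\,\tau_j(y,y')$.*

*Proof.* Let $w=v_j(y',\cdot)-v_j(y,\cdot)$. If $Z_y=z\ne z'=Z_{y'}$, adding the two strict inequalities between the scores gives $w(z')>w(z)$. Rank the outcomes from $0$ to $k-1$ in increasing order of $w$. Then
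$$\mathbb 1\{Z_y\ne Z_{y'}\}\le\mathrm{rank}(Z_{y'})-\mathrm{rank}(Z_y).$$
The right-hand side has expectation at most $(k-1)\tau_j(y,y')$. ∎

**Lemma 3.** *Suppose that $s(x,y,\cdot)$ has a unique maximiser for all $(x,y)$. Let $\mathcal D$ be the data of the noiseless model $Z:=\arg\max_zs(X,Y,z)$. Then $\mathcal S(\mathcal D)$ contains only the marginal SCM of this model.*

*Proof.* The data determine $\mathbb E\,s(X,Y,Z)$ and the law of $(X,Y)$. So every solution satisfies $\mathbb E\,s(X,Y,Z)=\mathbb E\max_zs(X,Y,z)$, which forces $Z$ to be the maximiser almost surely. Since $X$ has full support and is independent of $(Y,F)$, this determines $F$. ∎

## B Proof of Thm. 1

In this appendix, $C$ and $c$ denote positive constants depending only on $k$. Since $d\le1$, we may assume that $\tau$ is small. By Lemma 1 and the continuity of $\tau$, $\bar\tau$ and $d$, it suffices to prove (a) and (b) when $\mathcal D$ is the data of some $\mathcal M_\theta$ and $\nu$ is its marginal SCM. This reduction replaces $\tau$ by $2\tau$, which only affects $C_k$.

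### B.1 Scales and near ties

Fix an integer $\lambda\ge8$ and a number $L\ge4\lambda^2$. For each pair $e=\{z,z'\}$ with $z<z'$, put $\xi_j^e(y)=v_j(y,z)-v_j(y,z')$, and let $m_j^e$ be a median of $\xi_j^e(Y_j)$. The *scale* of $e$ is
$$a_e=\min\Big\{a\ge0:\ \sum_j\mathbb P\big(|\xi_j^e(Y_j)-m_j^e|>a\big)\le L\Big\}.$$
A *near tie* occurs if, for some $z'\ne Z$, the score of $Z$ exceeds that of $z'$ by at most $\lambda a_{\{Z,z'\}}$.

**Lemma 4.** *A near tie has probability at most $C\lambda/\sqrt L$. If $\tau(\mathcal D)\le\tau$, it also has probability at most $C\big(\lambda\tau+e^{-L/(2\lambda^2)}\big)$.*

*Proof.* Fix distinct $z,z'$ and put $e=\{z,z'\}$. It suffices to bound the probability of the event $A$ that $Z=z$ and $z$ leads $z'$ by at most $\lambda a_e$. If $a_e=0$, this event is null. Otherwise, minimality of $a_e$ gives
$$\sum_j\mathbb P\big(|\xi_j^e(Y_j)-m_j^e|\ge a_e\big)>L.$$

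*Reduction to a cube.* Let $Y'$ be an independent copy of $Y$, and put
$$J=\{j:|\xi_j^e(Y_j)-\xi_j^e(Y_j')|\ge a_e\},\qquad M=|J|,\qquad\bar M=\mathbb EM.$$
Each closed half-line at a median has probability at least $1/2$, so $\bar M\ge L/2$. By the Chernoff bound, $M\ge\bar M/2$ except with probability at most $e^{-L/16}$. This exceptional probability is absorbed by both claimed bounds.

Condition on $X$, $\Xi$, $J$, the unordered pairs $\{Y_j,Y_j'\}$ for $j\in J$, and the values $Y_j$ for $j\notin J$. Suppose that $M\ge\bar M/2$, so that $M\ge L/4\ge\lambda^2$.

For $j\in J$, let $\omega_j=1$ if $Y_j$ is the member of its pair that favours $z'$ over $z$, and $\omega_j=0$ otherwise. Then $\omega$ is uniform on $\{0,1\}^J$ and determines $Z$. Raising one coordinate lowers the lead of $z$ over $z'$ by at least $a_e$. Therefore:

$(*)$ Raising any $\lambda$ coordinates of a point of $A$ gives a point with $Z\ne z$.

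*First bound.* Let $\omega^0<\dots<\omega^M$ be a uniformly random maximal chain in the cube. Put
$$\alpha_l=\mathbb P(\omega^l\in A),\qquad\beta_l=\mathbb P\big(Z(\omega^l)\ne Z(\omega^{l+1})\big),\qquad b_l=\tbinom Ml2^{-M}.$$
The conditional probability of $A$ is $\sum_lb_l\alpha_l$. By $(*)$, a chain meets $A$ at most $\lambda$ times, so $\sum_l\alpha_l\le\lambda$. Since $b_l\le M^{-1/2}$, the first bound follows.

*Second bound.* By $(*)$, $\alpha_l\le\beta_l+\dots+\beta_{l+\lambda-1}$ whenever $l+\lambda\le M$. By Hoeffding's inequality, the levels $l>M/2+M/\lambda$ have total weight at most $e^{-2M/\lambda^2}\le e^{-L/(2\lambda^2)}$.

Every other level satisfies $l+\lambda\le M/2+2M/\lambda\le3M/4$. For such $l$ and $l\le i<l+\lambda$,
$$\frac{b_i}{b_{i+1}}=\frac{i+1}{M-i}\le1+\frac{16}\lambda .$$
Hence $b_l\le e^{16}b_i$ and $M-i\ge M/4$ for all these $i$.

Let $I$ be the conditional expected number of $j\in J$ for which flipping $\omega_j$ changes $Z$. Counting edges level by level gives $I=2\sum_ib_i(M-i)\beta_i$. Consequently
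$$\sum_lb_l\alpha_l\ \le\ e^{-L/(2\lambda^2)}+\frac{C\lambda I}{M}\ \le\ e^{-L/(2\lambda^2)}+\frac{2C\lambda I}{\bar M}.$$
Flipping $\omega_j$ means replacing $Y_j$ by $Y_j'$. Applying Lemma 2 conditionally on $(Y_j,Y_j')$ gives
$$\mathbb EI\le\sum_j\mathbb P(j\in J)\,(k-1)\tau=(k-1)\tau\bar M .$$
Taking expectations completes the proof. ∎

### B.2 Couplings

We use two published results. Their bounds in Prokhorov form are stated here as couplings, using the theorem of Strassen (1965).

Let $V_j$ be random vectors in $\mathbb R^D$ and $E_j$ events of probability $q_j<1$, with the pairs $(V_j,E_j)$ independent. Suppose that, outside $E_j$, the vector $V_j$ lies in a fixed ball of radius $R$ whose centre may depend on $j$. There are $C_D,c_D>0$ such that the following hold for every $\lambda>0$.

**(Z1)** (Zaitsev, 1987.) If all $q_j=0$, then $\sum_jV_j$ can be coupled with a Gaussian vector of the same mean and covariance so that their distance exceeds $\lambda$ with probability at most $C_De^{-c_D\lambda/R}$.

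**(Z2)** (Zaitsev, 1989; see Götze et al., 2019, Lemma 4.1.) Let $\bar V_j=\mathbb E[V_j\mid E_j^c]$. Let the $P_j$ be independent, each the sum of a Poisson(1) number of independent copies of $V_j-\bar V_j$. Then $\sum_jV_j$ can be coupled with the infinitely divisible vector $\sum_j(\bar V_j+P_j)$ so that their distance exceeds $\lambda$ with probability at most
$$C_D\big(\max_jq_j+e^{-c_D\lambda/R}\big)+\sum_jq_j^2 .$$

Call a value $y$ of $Y_j$ an *outlier* if $|\xi_j^e(y)-m_j^e|>a_e$ for some $e$. Let $q_j$ be the probability that $Y_j$ is an outlier. By the choice of scales,
$$\sum_jq_j\le k^2L.\tag{3}$$

For $\zeta>0$, define a linear map on $\mathbb R^k$ by $(\Lambda w)_e=(w_z-w_{z'})/(a_e+\zeta)$. Unless $Y_j$ is an outlier, $\Lambda v_j(Y_j,\cdot)$ lies in a fixed ball of radius $k$.

The approximating laws in (Z1) and (Z2) commute with linear maps. We may therefore form an approximation $\tilde V$ of $V=\sum_jv_j(Y_j,\cdot)$ in $\mathbb R^k$ and couple $\Lambda V$ with $\Lambda\tilde V$. Drawing $Y$ and $\tilde V$ from their conditional laws given these images extends the coupling to $(Y,\tilde V)$. We take it independent of $(X,\Xi)$.

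Suppose that $|\Lambda(V-\tilde V)|\le\lambda$ and that $Z$ leads each $z'\neq Z$ by more than $\lambda(a_{\{Z,z'\}}+\zeta)$. Then replacing $V$ by $\tilde V$ leaves $Z$ unchanged. As $\zeta\to0$, the probability that the second condition fails tends to that of a near tie.

We apply this construction conditionally on a function $W$ of $Y$. Let $\nu_W$ be the law of $F$ given $W$. Suppose that, for every value of $W$, the model (1) with noise $\tilde V+\Xi$ lies in a class $\mathcal C$. Suppose also that the coupling fails with probability at most $\eta$, uniformly in $\zeta$. The triangle inequality, averaged over $W$, then gives
$$d(\nu,\mathcal C)\le\mathbb E\,d(\nu,\nu_W)+\eta+\mathbb P(\text{near tie}).\tag{4}$$

### B.3 Proof of (a)

Let $W_j=Y_j$ if $Y_j$ is an outlier, and $W_j=\star$ otherwise. Given $W$, the $Y_j$ are independent, and each is either fixed or not an outlier. By (Z1), inequality (4) holds with $\mathcal C=\mathcal G$ and $\eta=Ce^{-c\lambda}$.

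To bound the first term, let $W'$ be an independent copy of $W$. Independently, draw each $\tilde Y_j$ from the law of $Y_j$ given that it is not an outlier (arbitrarily if $q_j=1$). Build $Y$ from $W$, and $Y'$ from $W'$, by filling each $\star$ in position $j$ with $\tilde Y_j$.

Then $Y'$ has the law of $Y$ and is independent of $W$. Given $W$, the response functions at $Y$ and $Y'$, with the same $\Xi$, therefore couple $\nu_W$ and $\nu$.

The pairs $(Y_j,Y_j')$ are independent across $j$, and $\mathbb P(Y_j\ne Y_j')\le2q_j$. Change $Y$ into $Y'$ one coordinate at a time. At step $j$, the other coordinates have their original product law and are independent of $(Y_j,Y_j')$. Lemma 2 and (3) give
$$\mathbb E\,d(\nu,\nu_W)\le\sum_j2q_j(k-1)\tau\le CL\tau .$$
With Lemma 4, we obtain
$$d(\nu,\mathcal G)\le C\big(L\tau+e^{-c\lambda}+\lambda\tau+e^{-L/(2\lambda^2)}\big).$$
Take $\lambda=\lceil C'\log(1/\tau)\rceil$ with $C'$ large, and $L=4\lambda^3$. ∎

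### B.4 Proof of (b)

Let $K=\{j:q_j>\sqrt\tau\}$ and $W=(Y_j)_{j\in K}$. By (3), $|K|\le k^2L/\sqrt\tau$. Resampling these coordinates one at a time and using Lemma 2 gives
$$\mathbb E\,d(\nu,\nu_W)\le|K|(k-1)\tau\le CL\sqrt\tau .$$
Given $W$, apply (Z2) to the other coordinates, with $E_j$ the event that $Y_j$ is an outlier. Since $\sum_{j\notin K}q_j^2\le k^2L\sqrt\tau$, inequality (4) and Lemma 4 yield
$$d(\nu,\mathcal I)\le C\big(L\sqrt\tau+e^{-c\lambda}+\lambda/\sqrt L\big).$$
Take $\lambda$ as before and $L=\tau^{-1/3}$, which exceeds $4\lambda^2$ for small $\tau$. ∎

### B.5 Proof of (c)

Let $X$ be uniform on $\{1,2,3\}$, let $m$ be odd, and let each $Y_j=(S_j,S_j')$ be a pair of independent fair signs. Let $\sigma_1,\sigma_2,\sigma_3$ be the signs of $\sum_jS_j$, $\sum_jS_j'$ and $\sum_jS_jS_j'$. Put $F(i)=2i$ if $\sigma_i=1$, and $F(i)=2i-1$ otherwise.

This model is additive. Give outcome $2i$ the $i$-th sum and outcome $2i-1$ the value $0$, and subtract $2m$ from the outcomes outside $\{2x-1,2x\}$. By Lemma 3, its data identify its marginal SCM $\nu$.

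Let $\kappa$ be the probability that a given vote is pivotal for the majority of $m$ signs. Then $0<\tau(\mathcal D)\le\kappa$ and $m\kappa^2\to2/\pi$. The Fourier coefficients $\hat M(B)$ of majority equal $\kappa$ on singletons, are at most $\kappa$ in absolute value, and have squares summing to one. For large $m$, therefore,
$$\mathbb E\,\sigma_1\sigma_2\sigma_3=\sum_B\hat M(B)^3\ge m\kappa^3-\kappa(1-m\kappa^2)\ge\kappa/4 .$$
On the other hand, the $\sigma_i$ are fair and pairwise independent.

Take a probit model at a small distance $\delta$ from $\nu$. Let $\sigma_i'$ be the sign of its score difference between $2i$ and $2i-1$ at $x=i$. The laws of $\sigma$ and $\sigma'$ are within $3\delta$ in total variation.

The three score differences are jointly Gaussian. Their signs are fair up to $O(\delta)$, so their standardised means are $O(\delta)$. Centred Gaussians with correlation $\varrho$ have sign correlation $\frac2\pi\arcsin\varrho$, so the three correlations are also $O(\delta)$. The standardised vector is thus within $O(\delta)$ of $\mathcal N(0,I_3)$ in total variation, and $\mathbb E\,\sigma_1'\sigma_2'\sigma_3'=O(\delta)$. Hence $\kappa=O(\delta)$. ∎

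## C Proof of Thm. 2

Necessity in both parts follows from Thm. 1, because $\mathcal G$ and $\mathcal I$ are closed. For sufficiency we use a limiting form of Lemma 3.

**Lemma 5.** *Let $\varepsilon\in\mathbb R^k$ be integrable. For $i=1,\dots,r$, let $s^i(x,\varepsilon,z)=u^i(x,z)+(B^i\varepsilon)_z$ with matrices $B^i$. Suppose that $(s^1,\dots,s^r)$ almost surely has a unique lexicographic maximiser $F_\varepsilon(x)$ for every $x$, and let $\mu$ be the law of $F_\varepsilon$.*

*Let $Y^N$ have independent coordinates and be coupled with $\varepsilon$ so that some sums $\varepsilon_N=\sum_jw_j^N(Y_j^N)$ converge to $\varepsilon$ in $L^1$. Let $\mathcal D_N$ be the data of $(Y^N,F_\varepsilon)$. Then $\mu\in\mathcal S(\mathcal D_N)$, and $\mathcal S(\mathcal D_N)$ shrinks to $\{\mu\}$.*

*Proof.* Membership holds by construction. Take any solutions $(Y^N,F_N')$, and any subsequence along which $(\varepsilon_N,F_N')$ converges in law, say to $(\varepsilon',F')$. Then $\varepsilon'$ has the law of $\varepsilon$.

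The expectation of $s^i(X,\varepsilon_N,Z)$ is determined by $\mathcal D_N$. By uniform integrability,
$$\mathbb E\,s^i(X,\varepsilon',F'(X))=\mathbb E\,s^i(X,\varepsilon',F_{\varepsilon'}(X))\qquad\text{for all }i .$$
For $i=1$, this forces $F'(X)$ to maximise $s^1$ almost surely. For $i=2$, it then forces $F'(X)$ to maximise $s^2$ among the maximisers of $s^1$, and so on. Hence $F'=F_{\varepsilon'}$, which has law $\mu$. ∎

**Sufficiency in (a).** Let $\mu$ be the limit of probit models with scores $u_n(x,z)+(B_n\Xi)_z$, and write $\theta_n=(u_n,B_n)$. Along a subsequence, $\theta_n/|\theta_n|$ converges to some $\theta^1$. Project the $\theta_n$ onto the orthogonal complement of $\theta^1$ and repeat, stopping when the projections vanish along a subsequence.

This gives finitely many $\theta^1,\dots,\theta^r$. For every linear functional $\ell$, the sign of $\ell(\theta_n)$ is eventually that of the first non-zero $\ell(\theta^i)$, or zero if there is none. Score differences are linear in $\theta$. So for almost every $\Xi$, the maximiser under $\theta_n$ is eventually the unique lexicographic maximiser under $\theta^1,\dots,\theta^r$. Thus $\mu$ has the form in Lemma 5 with $\varepsilon=\Xi$.

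For each coordinate $i$, let $\Xi_{N,i}$ be the increasing function of $\Xi_i$ that has the law of a sum of $N$ fair signs divided by $\sqrt N$. Draw $N$ signs uniformly among the sequences with that normalised sum. The resulting $kN$ signs are independent and fair, and $\Xi_N\to\Xi$ in $L^1$.

Given that one sign in group $i$ equals $\pm1$, the law of $\Xi$ has density $1\pm\Xi_{N,i}/\sqrt N$ relative to its unconditional law. Hence $\tau(\mathcal D_N)\le N^{-1/2}$, and Lemma 5 applies.

**Sufficiency in (b).** The SCMs identifiable in the sense of Def. 2 form a closed set. We may therefore assume that $\mu$ has the form (1) with $\varepsilon$ infinitely divisible.

Such a law is a weak limit of shifted compound Poisson laws (Sato, 1999). Discretising the jumps gives shifted finite sums of independent Poisson multiples of fixed vectors. Replacing each Poisson variable by a binomial one gives
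$$\varepsilon_N=b_N+\sum_jw_j^NY_j^N\to\varepsilon\quad\text{in law},$$
with independent Boolean $Y_j^N$ and $\max_j\mathbb P(Y_j^N=1)\to0$. All data on these causes satisfy $\bar\tau\le2\max_j\mathbb P(Y_j^N=1)\to0$.

Perturb $b_N$ by $o(1)$ to remove ties, and let $\mu_N$ be the model (1) with noise $\varepsilon_N$. By Lemma 3, its data have identified set $\{\mu_N\}$. The maximiser in (1) is almost surely unique, so $\mu_N\to\mu$ by the continuous mapping theorem.

Finally, suppose that $\varepsilon$ has finite variance. Take the compound Poisson laws with rate $n$ whose jump law is the $n$-th convolution root of the law of $\varepsilon-\mathbb E\varepsilon$, shifted by $\mathbb E\varepsilon$. They have the covariance of $\varepsilon$, so the second moments of $\varepsilon_N$ can be kept bounded. A Skorokhod coupling then gives convergence in $L^1$, and Lemma 5 applies with $r=1$. ∎

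## D Proof of Prop. 1

**(a)** Take treatments $(i,t)$ with $i\in\{1,2\}$ and $t\in\{\frac12,2\}$. Under $(i,t)$, let $Z=i$ with probability $t/(1+t)$, and $Z=3$ otherwise. Consider the Gumbel-max SCM, with $\log0=-\infty$. The events
$$A_i=\{F(i,2)=3\},\qquad B_i=\{F(i,\tfrac12)=i\}$$
each have probability $1/3$. The softmax formula gives
$$\mathbb P(A_1\cap A_2)=\tfrac15,\qquad\mathbb P(B_1\cap B_2)=1-\tfrac23-\tfrac23+\tfrac12=\tfrac16 .$$

Now take a probit model at distance $\delta$. We may assume its noise is non-degenerate, since such models are dense in $\mathcal G$. Up to events of probability $O(\delta)$, the events $A_i$ and $B_i$ say that $\varepsilon_i-\varepsilon_3$ lies in the lowest and the highest third of its distribution, respectively.

Reflecting $\varepsilon$ about its mean preserves its law and swaps these thirds. Hence $\frac15-\frac16=O(\delta)$, and the Gumbel-max SCM lies outside $\mathcal G$. It depends continuously on $\mathbb P_{Z|X}$, so the same holds for nearby positive conditionals. Their Gumbel-max SCMs lie in $\mathcal I$.

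**(b)** Read outcomes modulo $3$. Let $Y=T$ range over the integer vectors with $T_1+T_2+T_3=0$ and $|T_i|\le10$. Take treatments $(i,t)$ with $i\in\{1,2,3\}$ and integer $-10\le t\le11$. Put $f_T(i,t)=i$ if $T_i\ge t$, and $f_T(i,t)=i+1$ otherwise.

This is a model (1) with $\varepsilon_i-\varepsilon_{i+1}=T_i$. Under $(i,t)$, the utility is $0$ for outcome $i$, is $t-\frac12$ for outcome $i+1$, and is very negative for the third outcome. By Lemma 3, the SCM is identified by its data, for every law of $T$.

Let $\mu_\eta$ give weight $(1-\eta)/2$ to each of $(0,0,0)$ and $(5,-5,0)$, and spread weight $\eta$ over all $T$. Suppose that $\mu_\eta\in\mathcal I$ for all $\eta\in(0,1)$. For each $\eta$, there is then a model (1) with infinitely divisible noise in which every $f_T$ has positive probability and the two special functions each have probability at least $\frac12-\eta$.

In that model, put $T_i'=\varepsilon_i-\varepsilon_{i+1}$ and $\vartheta_i(t)=u((i,t),i+1)-u((i,t),i)$. On the event $F=f_T$,
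$$\vartheta_i(T_i)<T_i'<\vartheta_i(T_i+1),\qquad T_1'+T_2'+T_3'=0 .$$
So each $\vartheta_i$ is increasing, and $\sum_i\vartheta_i(T_i)<0<\sum_i\vartheta_i(T_i+1)$ for every $T$.

Use the left inequality at $(a,b,-a-b)$ and the right one at $(a+3,b-2,-a-b-1)$. For $a\in\{0,1\}$ and $1\le b\le6$, this gives
$$\vartheta_2(b)-\vartheta_2(b-1)<\vartheta_1(a+4)-\vartheta_1(a).$$
The same holds with the indices $1$ and $2$ exchanged. Therefore
$$\max\{\vartheta_1(1)-\vartheta_1(0),\ \vartheta_1(6)-\vartheta_1(5)\}<\vartheta_2(4)-\vartheta_2(0)<4\big(\vartheta_1(5)-\vartheta_1(1)\big).$$

The infinitely divisible variable $(T_1'-\vartheta_1(1))/(\vartheta_1(5)-\vartheta_1(1))$ thus lies in each of $[-4,0]$ and $[1,5]$ with probability at least $\frac12-\eta$. As $\eta\to0$, a subsequence converges to an infinitely divisible law that is bounded and non-degenerate. No such law exists (Sato, 1999, §24). ∎

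## E Proof of Thm. 3

Put $T_N=\sum_jc_j(Y_j)$ for the data $\mathcal D_N$. The summands are independent, centred and bounded by $2\tau(\mathcal D_N)$, and $T_N$ has covariance $H(\mathcal D_N)$. By Lindeberg's theorem, $T_N\to\Gamma\sim\mathcal N(0,H)$ in law.

**Limit points.** In any solution, $\mathbb E[r_F|Y_j]=\mathbb P_Z+c_j(Y_j)$. Hence $\mathbb E[r_FT_N^\top]=H(\mathcal D_N)$. Second moments are bounded, so every limit in law of $(F,T_N)$ satisfies (2).

For the converse, we must turn approximate solutions into exact ones. We use the following lemma, a dual form of Khintchine-type inequalities.

**Lemma 6.** *Let $\Delta_j(Y_j)$ be centred real variables with $|\Delta_j|\le b$ and $\sum_j\mathbb E\Delta_j^2\le b^2$. There is a centred $\psi(Y)$ with $|\psi|\le22b$ and $\mathbb E[\psi|Y_j]=\Delta_j$ for all $j$.*

*Proof.* Let $T=\sum_j\Delta_j$ and $T'=T\,\mathbb 1\{|T|>10b\}$. We have $\mathbb ET^4\le4b^4$ and $\mathbb E[T^4|Y_j]\le81b^4$. Hence $\mathbb ET'^2\le b^2/25$ and $|\mathbb E[T'|Y_j]|\le b/10$.

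By Bessel's inequality, the variables $\Delta_j'=\mathbb E[T'|Y_j]-\mathbb ET'$ satisfy the hypotheses with $b/2$ in place of $b$. The centred variable $\psi_1=T-T'+\mathbb ET'$ satisfies $|\psi_1|\le11b$ and $\mathbb E[\psi_1|Y_j]=\Delta_j-\Delta_j'$. Repeat with the $\Delta_j'$ and sum the resulting series. ∎

**Reduction to interior points.** Call $\mu$ *interior* if it reproduces $\mathbb P_{XZ}$, gives every response function positive weight, and has a coupling with $\Gamma$ such that $\mathbb E[r_F\Gamma^\top]=t'H$ for some $t'>1$.

Given a member of $\mathcal S_\infty(H)$, mix three couplings with weights $1-\eta-\eta^2$, $\eta$ and $\eta^2$:

- its own coupling from (2);
- a coupling with $\mathbb E[r_F\Gamma^\top]=tH$, obtained from $\mathcal S_\infty(t^2H)$ by rescaling the Gaussian;
- the coupling in which $\Gamma$ and all $F(x)\sim\mathbb P_{Z|X=x}$ are independent.

The third has full support because $\mathbb P_{XZ}$ is positive. The mixture has $t'=1+\eta(t-1)-\eta^2$, so it is interior for small $\eta$. Thus every member of $\mathcal S_\infty(H)$ is a limit of interior SCMs. Mixing the last two couplings also shows that $\mathcal S_\infty(H)$ is non-empty.

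By compactness, it remains to show that each interior $\mu$ lies in $\mathcal S(\mathcal D_N)$ for all large $N$. We now write $t$ for its factor $t'$.

**An approximate solution.** Let $g(\Gamma)$ be the conditional law of $F$ given $\Gamma$, viewed as a probability vector. Let $R$ be the matrix with columns $r_f$. Fix a small $\eta>0$. Choose a smooth map $\tilde g$ into the probability simplex, with bounded first and second derivatives, such that $\mathbb E|\tilde g(\Gamma)-g(\Gamma)|^2\le\eta^2$. Below, constants in $O(\eta)$ do not depend on $\eta$ or $N$.

Put $A=\mathbb E\,\nabla\tilde g(\Gamma)$. Gaussian integration by parts gives $AH=\mathbb E[\tilde g(\Gamma)\Gamma^\top]$, so $(I-RA/t)H=O(\eta)$. Since $H$ is fixed, also $(I-RA/t)H^{1/2}=O(\eta)$. Define
$$g_N=(1-1/t)\,\mu+\tilde g(T_N)/t,\qquad\Delta_j=c_j(Y_j)-R\big(\mathbb E[g_N|Y_j]-\mathbb Eg_N\big).$$

Expand $\tilde g(T_N)$ to first order around $T_N-c_j(Y_j)$, which is independent of $Y_j$. The matrices $\mathbb E\,\nabla\tilde g(T_N-c_j(Y_j))$ converge to $A$ uniformly in $j$. The remainder is at most a constant, depending on $\tilde g$, times $|c_j(Y_j)|^2$. Therefore
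$$\max_j\|\Delta_j\|_\infty\to0,\qquad\sum_j\mathbb E\big|\Delta_j-(I-RA/t)\,c_j(Y_j)\big|^2\to0 .$$
For large $N$, it follows that $\sum_j\mathbb E|\Delta_j|^2=O(\eta^2)$. Also $\mathbb Eg_N=\mu+O(\eta)$.

**An exact solution.** The coordinates of each $\Delta_j$ sum to zero. Apply Lemma 6 to the first $k-1$ coordinates, and let the last coordinate be minus their sum. This gives a centred $\psi(Y)\in\mathbb R^k$ with coordinate sum zero, $|\psi|=O(\eta)$ and $\mathbb E[\psi|Y_j]=\Delta_j$.

Let $\delta_z$ be the point mass at the constant function with value $z$. Define the conditional law of $F$ given $Y$ to be
$$g_N+(\mu-\mathbb Eg_N)+\sum_z\psi_z(Y)\,\delta_z .$$
Its entries sum to one and are at least $(1-1/t)\min_f\mu(f)-O(\eta)$, which is positive for small $\eta$. Its mean is $\mu$, so it reproduces $\mathbb P_{XZ}$. Finally,
$$\mathbb E[r_F|Y_j]=R\mu+R\big(\mathbb E[g_N|Y_j]-\mathbb Eg_N\big)+\Delta_j=\mathbb P_Z+c_j(Y_j),$$
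so it reproduces every $\mathbb P_{Y_jZ}$. Hence $\mu\in\mathcal S(\mathcal D_N)$. ∎
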